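# Network Reconstruction From Designed Experiments on Non-Additive Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many experiments, and how many time points per experiment, are needed to recover the network of a system of $p$ ordinary differential equations. The experimenter sets the initial conditions and sampling times, and the measurements carry independent Gaussian errors. Each equation is an unknown function of at most $s$ variables, in a Hölder ball of order $\beta>1$, and need not be additive. Each edge has a root-mean-square effect of at least $\rho$ along a reference trajectory. For fixed $s$, large $p$ and small $\rho$, we prove that the smallest sufficient number of experiments with $n$ time points each is of order
$$s+\frac{s\log p}{\log(1+n\rho^{\kappa})},\qquad \kappa=\frac{2\beta+2}{\beta-1}.$$
A non-adaptive design attains this order without any identifiability, eigenvalue or irrepresentability condition. No adaptive design does better, even for additive systems. If $s$ grows, with $s\le\sqrt p$ and $\rho s^2$ small, the formula holds up to a power of $s$ inside the logarithm. For small $\rho$, the smallest total number of observations is of order $\rho^{-\kappa}\log p$, uniformly in $s$.

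## 1. INTRODUCTION

Ordinary differential equations (ODEs) are a standard description of gene regulation, neural activity and chemical kinetics. Write $X(t;x)\in\mathbb R^p$ for the solution of
$$X'(t;x)=f(X(t;x)),\qquad X(0;x)=x,\qquad t\in[0,1],\tag{1}$$
where $f=(f_1,\dots,f_p)^{\mathsf T}$ is unknown. An *experiment* starts the system from one initial condition. From $R$ experiments with $n$ time points each, we obtain
$$Y_i^{(r)}=X\big(t_i^{(r)};x^{(r)}\big)+\varepsilon_i^{(r)},\qquad i=1,\dots,n,\quad r=1,\dots,R.\tag{2}$$
Let $S_j$ be the set of coordinates on which $f_j$ depends. The goal is to recover the network $E=\{(j,k):k\in S_j\}$ when $p$ is large.

Chen, Shojaie and Witten (2017) introduced the GRADE estimator for this problem. They analyzed it for additive $f$, under eigenvalue and irrepresentability conditions on the unknown trajectory. They closed with two open problems: how to treat non-additive systems, and how to divide a finite budget between experiments and time points. Their simulations also suggested a measure of the strength of an edge that does not require additivity. Up to normalization and a square root, it is the *regulatory effect*
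$$D_{jk}=\left[\int\!\!\int_0^1\big\{\partial_kf_j(X(t;x))\big\}^2\,dt\,\mu(dx)\right]^{1/2}.\tag{3}$$
Here $\mu$ is a known law of initial conditions that specifies the regime of interest. When $\mu$ is a point mass, (3) measures the effect along a single reference trajectory.

We treat both problems together, for an experimenter who can set initial conditions and sampling times exactly. Suppose that the errors are Gaussian, each $f_j$ lies in a Hölder ball of order $\beta>1$, $|S_j|\le s$, and every edge has $D_{jk}\ge\rho$, with $p$ large and $\rho$ small. We prove three results with matching upper and lower bounds.

1. For a single reference trajectory and fixed $s$, the required number of experiments is of order $s+s\log p/\log(1+n\rho^\kappa)$, for every $n$.
2. For the least favorable $\mu$ and fixed $s$, it is of order $\{\rho^{-2}+(n\rho^\kappa)^{-1}\}\log p$.
3. For every $\mu$ and every $s$, the required total number of observations is of order $\rho^{-\kappa}\log p$.

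The upper bounds allow interactions of any order, feedback loops, and hubs with arbitrarily many targets. The lower bounds use only additive systems and allow adaptive designs. With a good design, additivity therefore does not improve these rates, and the exponent $\kappa$ does not depend on the number of regulators.

Section 2 reviews related work, and Section 3 describes the design and the estimator. Section 4 states the main results. Section 5 gives lower bounds for two designs in common use, and Section 6 discusses limitations. All proofs are in the supplementary material.

## 2. LITERATURE REVIEW

### 2.1 Notation

Throughout, $p\ge5$, $1\le s\le p$ and $0<\rho\le1$. We put $q=\lceil\beta\rceil-1$ and $\gamma=1/(\beta-1)$, so that $\kappa=2+4\gamma$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\beta$, the Hölder radius $L$ and the noise level $\sigma$. They may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The norm of the derivative $\nabla^if_j(x)$, viewed as an $i$-linear form, is its supremum over arguments in $[-1,1]^p$. For a matrix, $\|\cdot\|_1$ is the operator norm on $\ell_1$.

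### 2.2 Methods that take the trajectories as given

Henderson and Michailidis (2014), Wu et al. (2014) and Chen et al. (2017) fit additive systems by penalized regression. Dai and Li (2022) add pairwise interactions. The selection guarantees in this line of work assume that matrices built from the unknown trajectories are well conditioned. A restricted curvature condition plays the same role in the recent work of Meng and Wang (2026).

For general smooth $f$, Schötz (2024) and Schötz and Siebel (2024) study estimation of the whole vector field. With $N$ observations in dimension $d$, the benchmark rate is $N^{-\beta/(2\beta+2+d)}$, which deteriorates with $d$. Pan and Bölcskei (2026) bound the distance between vector fields in terms of the distance between their solution sets. These papers concern the vector field rather than a sparse network.

### 2.3 Methods that choose the experiments

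Sontag (2002) showed that $2r+1$ generic noiseless experiments suffice for analytic systems with $r$ parameters. Modular response analysis recovers the Jacobian of $f$ from responses to small perturbations (Kholodenko et al. 2002; Sontag, Kiyatkin and Kholodenko 2004; Sarmah et al. 2022). It is the closest antecedent of our design. It uses at least of order $p$ perturbations, and we know of no minimax theory for it.

Compressed sensing reduces the number of experiments for linear systems (Hayden et al. 2014). Schaeffer, Tran and Ward (2018) obtain a number logarithmic in $p$ for sparse quadratic systems. Wang et al. (2018) estimate a sparse gradient at one point from noisy function values at random perturbations of that point. In our problem the perturbations first pass through an unknown flow, and an edge may act only at unknown times.

Bounds of the form $s\log p/\log(1+\text{signal-to-noise ratio})$ are familiar in sparse linear regression (Aeron, Saligrama and Zhao 2010). Arias-Castro, Candès and Davenport (2013) study the limits of adaptive designs in that model. To our knowledge, no matching bounds in $(R,n)$ were available for non-additive nonparametric ODE networks.

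## 3. PROPOSED APPROACH

Let $J=\partial X(t;x)/\partial x$, and let $A$ be the Jacobian of $f$ at $X(t;x)$. Differentiating (1) gives $J'=AJ$. The response $Jz$ to a small perturbation $z$ thus satisfies a sparse *linear* equation, whatever the form of $f$. We call the resulting method *Graph Reconstruction via Initial Perturbations* (GRIP).

**Probes.** Let $w_0,\dots,w_q$ satisfy $\sum_iw_iP(i)=P'(0)$ for all polynomials $P$ of degree at most $q$. Differences of this kind are used for bias reduction by Fabian (1967).

A *window* is a pair $(x,t)$. A *probe* of the window has a direction $z\in[-1,1]^p$, a dose step $\delta$, a time step $h$ and a number of replicates $\nu$. Put $\tilde h=h$ if $t\le1/2$ and $\tilde h=-h$ otherwise. For $0\le i,l\le q$, let $\bar Y_{il}$ be the average of $\nu$ observations of $X(t+i\tilde h;x+l\delta z)$. The probe returns
$$\hat u=\frac1\delta\sum_lw_l\bar Y_{0l},\qquad \hat v=\frac1{\tilde h\delta}\sum_{i,l}w_iw_l\bar Y_{il}.$$
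These estimate $Jz$ and $AJz$. Each probe uses its own observations.

**Design.** An edge may act weakly at most times or strongly at a few. We therefore combine a few precise windows with many crude ones, as in Levin's work investment strategy (see Goldreich 2017).

The tuning parameters are positive integers $m,B,K,K'$ and a number $\theta\in(0,1/L]$. Let $\alpha_\ell=2^{\ell-1}\rho$, and let $\ell^*$ be the largest $\ell$ with $\alpha_\ell\le L$. For the *levels* $\ell=0,\dots,\ell^*$, put
$$\eta_\ell=\theta\alpha_\ell,\qquad h_\ell=c_0\eta_\ell^{\gamma},\qquad \delta=h_0,$$
$$W_\ell=5\cdot4^\ell\{1+\min(\ell,\ell^*-\ell)\}^2,\qquad \nu_\ell=\left\lceil\frac{C_1K'(\ell+1)}{(\eta_\ell h_\ell\delta)^2}\right\rceil.$$
The constants $c_0$ and $C_1$ are fixed in Section A.1.

The design consists of $B$ independent *blocks*. In each block we do the following.

1. Draw an $m\times p$ matrix $Z$ with independent entries uniform on $[-1,1]$.
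2. Independently, for each level $\ell$, draw $KW_\ell$ independent windows from $\mu\times\mathrm{Unif}[0,1]$.
3. Probe each window of level $\ell$ with parameters $(\delta,h_\ell,\nu_\ell)$, once for each row of $Z$.

At each window, the outputs $\hat u^{\mathsf T}$ and $\hat v^{\mathsf T}$ form the rows of two $m\times p$ matrices $\hat U$ and $\hat V$.

**Estimator.** A block *accepts* a set $S$ for node $j$ if, at each of its windows, there is a vector $b$ supported on $S$ with
$$\|b\|_1\le L,\qquad \|\hat V_{\cdot j}-\hat Ub\|_\infty\le2L\eta_\ell.\tag{4}$$
Here $\ell$ is the level of the window, and $b$ may vary between windows. A set of size at most $s$ is *retained* if more than half of the blocks accept it. We let $\hat S_j$ be the intersection of the retained sets, or the empty set if none is retained. The estimated network is $\hat E=\{(j,k):k\in\hat S_j\}$.

Constraints like (4) are used for regression with errors in variables by Rosenbaum and Tsybakov (2010). Intersecting the accepted sets follows Peters, Bühlmann and Meinshausen (2016).

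*Remark 1.* If $\mu$ is a point mass, all windows of a block share the same $m(q+1)$ experiments. Each of these is observed
$$n_0=(q+1)K\sum_\ell W_\ell\nu_\ell$$
times. An experiment that needs more than $n$ observations is run repeatedly, and every run counts toward $R$.

## 4. THEORETICAL PROPERTIES

We make two assumptions and treat $s,\beta,L,\sigma,\rho$ as known.

**Assumption 1.** The errors in (2) are independent $N(0,\sigma^2I_p)$ vectors, with $\sigma>0$. Initial conditions in $\mathbb R^p$ and sampling times in $[0,1]$ can be chosen freely, with repetition.

**Assumption 2.** For some $\beta>1$ and $L\ge1$, and for all $j,x,y$, we have $|S_j|\le s$ and
$$\|\nabla^if_j(x)\|\le L\quad(0\le i\le q),\qquad \|\nabla^qf_j(x)-\nabla^qf_j(y)\|\le L\|x-y\|_\infty^{\beta-q}.$$

In particular, $\|\nabla f_j\|_1\le L$. There is no bound on the number of targets of a node. The reference trajectory may be an equilibrium, or may have identical coordinates.

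Let $E_\rho=\{(j,k):D_{jk}\ge\rho\}$.

**Theorem 1.** *Suppose that Assumptions 1–2 hold, and let $n\ge1$. GRIP can be tuned to take at most $n$ observations per experiment and to satisfy $E_\rho\subseteq\hat E\subseteq E$ with probability at least $1-p^{-s}$. If $\mu$ is a point mass, it uses*
$$R\le Cs\left[1+\frac{\log p}{\log\{1+(2s)^{-C}n\rho^\kappa\}}\right]\tag{5}$$
*experiments. For arbitrary $\mu$, it uses*
$$R\le(2s)^C\left(\frac1{\rho^2}+\frac1{n\rho^\kappa}\right)\log p.\tag{6}$$

Theorem 1 allows edges weaker than $\rho$. They may be missed, but they cause no false discoveries.

For the converse, a *strategy* may be randomized, may interleave experiments, and may choose each initial condition and sampling time using all earlier data. It *recovers* a class of systems if $\Pr(\hat E=E)\ge3/4$ for every $f$ in the class. Let $\mathcal F_\rho$ be the class of $f$ that satisfy Assumption 2 and $E=E_\rho$. Let $\mathcal F_\rho^{\rm add}$ be the subclass in which every $f_j$ is a sum of univariate functions.

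**Theorem 2.** *Suppose that Assumption 1 holds, $s\le\sqrt p$ and $\rho\le cs^{-2}$. For every $\mu$, a strategy that recovers $\mathcal F_\rho^{\rm add}$ from $R$ experiments with at most $n$ observations each must have*
$$R\ge cs\left[1+\frac{\log p}{\log\{1+(2s)^{C}n\rho^\kappa\}}\right].\tag{7}$$
*There is also a law $\mu$, depending on $p$ and $\rho$, for which it must have $R\ge c\rho^{-2}\log p$, whatever the value of $n$.*

Let $R^*(n,\mu)$ be the smallest number of experiments with which some strategy recovers $\mathcal F_\rho$. Combining the two theorems gives the trade-off.

**Corollary 1.** *Under the conditions of Theorem 2, with constants that may also depend on $s$,*
$$R^*(n,\mu)\asymp s+\frac{s\log p}{\log(1+n\rho^\kappa)}\quad\text{for every point mass }\mu,\tag{8}$$
$$\sup_\mu R^*(n,\mu)\asymp\left(\frac1{\rho^2}+\frac1{n\rho^\kappa}\right)\log p.$$
*If $n\rho^\kappa\ge(2s)^{C}$ for a large enough $C$, the constants in (8) do not depend on $s$. The same statements hold for $\mathcal F_\rho^{\rm add}$.*

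For fixed $s$, formula (8) has two regimes. While $n\le\rho^{-\kappa}$, experiments and time points are interchangeable, and only the product $Rn$ matters. Beyond that point, additional time points bring only a logarithmic return. If $R$ lies between a large multiple of $s$ and $s\log p$, each experiment needs of order $\rho^{-\kappa}p^{\Theta(s/R)}$ time points. A budget is thus used efficiently by taking $R\asymp s\log p$ and $n\asymp\rho^{-\kappa}$.

When only observations are costly, the dependence on $s$ disappears. Let $N^*(\mu)$ be the smallest total number of observations with which some strategy recovers $\mathcal F_\rho$.

**Theorem 3.** *Suppose that Assumption 1 holds and $\rho\le c$. For every $\mu$ and every $1\le s\le p$,*
$$N^*(\mu)\asymp\rho^{-\kappa}\log p,$$
*with constants that depend only on $\beta,L,\sigma$. The upper bound is attained by a strategy with two rounds, error probability at most $1/p$, and running time polynomial in $p$ and $1/\rho$.*

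Equivalently, when $N/\log p$ is large, the weakest effect at which $N$ observations permit exact recovery is of order $(\log p/N)^{(\beta-1)/(2\beta+2)}$.

GRIP examines every set of size at most $s$, so it runs in polynomial time only for fixed $s$. The search can be avoided while keeping the number of experiments logarithmic in $p$. The price is a power of $s$ and one extra factor of $\log p$ in the number of observations.

**Proposition 1.** *Suppose that Assumptions 1–2 hold and $\mu$ is a point mass. There is a non-adaptive design with $R\le(2s)^C\log p$ and $n\le(2s)^C\rho^{-\kappa}\log p$, and an estimator computable in time polynomial in $p$, $s$ and $1/\rho$, such that $E_\rho\subseteq\hat E\subseteq E$ with probability at least $1-1/p$.*

## 5. COMPARISON WITH STANDARD DESIGNS

### 5.1 Independent random initial conditions

The non-additive simulation of Chen et al. (2017) draws initial conditions independently from a fixed Gaussian law. Designs of this kind suffer from a curse of dimensionality, as passive designs do in regression (compare Comminges and Dalalyan 2012).

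**Proposition 2.** *Let $2\le s\le p-2$, and let $\mu$ be arbitrary. Suppose that the initial conditions are drawn independently from a law whose $(s-1)$-dimensional marginals have densities bounded by $b_0$. There is $c'>0$, depending only on $s,\beta,b_0$, such that for $\rho\le c'$, recovery of $\mathcal F_\rho$ requires*
$$R\ge c'\rho^{-(s-1)/(2\beta-2)}.$$
*This holds even if the trajectories are observed continuously and without error.*

In contrast, for a point mass $\mu$ and large enough $n$, the number of experiments in (5) does not depend on $\rho$.

### 5.2 Evenly spaced time points

GRIP samples in short bursts. An evenly spaced grid loses a power of $\rho$ when the initial conditions are fixed in advance near the reference state.

**Proposition 3.** *Let $\mu$ be the point mass at $0$, let $\rho\le c$, and let the errors be as in Assumption 1. Suppose that the initial conditions are chosen in $[-1/4,1/4]^p$ before any data are seen, and that the sampling times are $1/n,2/n,\dots,1$. Then recovery of $\mathcal F_\rho^{\rm add}$ requires*
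$$n\ge c\rho^{-\gamma}\qquad\text{and}\qquad Rn\ge c\rho^{-\kappa-\gamma/2}.$$

The initial conditions of GRIP obey the same restriction. For fixed $p$, the loss of a factor $\rho^{-\gamma/2}$ is therefore due to the time grid alone.

## 6. DISCUSSION

For bounded in-degree and a single reference trajectory, Corollary 1 determines the trade-off between experiments and time points up to constants. Theorem 3 determines the total cost for every in-degree and every $\mu$. Both results show that the effect (3) is enough to govern recovery in non-additive systems, provided that the experiments are designed. They make no claim about GRADE itself.

Several limitations remain. For growing $s$ and moderate $n\rho^\kappa$, the bounds (5) and (7) differ by a power of $s$. The constants are not optimized and grow quickly with $L$, and hence with the length of the time interval. The design requires precise control of small perturbations and knowledge of the class parameters. We have not studied its numerical performance.

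## REFERENCES

Aeron, S., Saligrama, V. and Zhao, M. (2010). Information theoretic bounds for compressed sensing. *IEEE Trans. Inform. Theory* 56.

Arias-Castro, E., Candès, E. and Davenport, M. (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory* 59.

Blumensath, T. and Davies, M. (2009). Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.* 27.

Chen, S., Shojaie, A. and Witten, D. (2017). Network reconstruction from high dimensional ordinary differential equations. *J. Amer. Statist. Assoc.* 112. arXiv:1610.03177.

Comminges, L. and Dalalyan, A. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *Ann. Statist.* 40.

Dai, X. and Li, L. (2022). Kernel ordinary differential equations. *J. Amer. Statist. Assoc.* 117.

Fabian, V. (1967). Stochastic approximation of minima with improved asymptotic speed. *Ann. Math. Statist.* 38.

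Goldreich, O. (2017). *Introduction to Property Testing*. Cambridge University Press.

Hayden, D., Chang, Y. H., Goncalves, J. and Tomlin, C. (2014). Compressed sensing for network reconstruction. arXiv:1411.4095.

Henderson, J. and Michailidis, G. (2014). Network reconstruction using nonparametric additive ODE models. *PLoS ONE* 9.

Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kakade, S. and Ng, A. (2005). Online bounds for Bayesian algorithms. *Adv. Neural Inf. Process. Syst.* 17.

Kholodenko, B. et al. (2002). Untangling the wires: a strategy to trace functional interactions in signaling and gene networks. *Proc. Natl. Acad. Sci.* 99.

Meng, L. and Wang, S. (2026). Decoding gene regulatory networks from single-cell RNA velocity. arXiv:2608.09722.

Pan, Y. and Bölcskei, H. (2026). Recovering governing equations from solution data: identifiability bounds for linear and nonlinear ODEs. arXiv:2606.27285.

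Peters, J., Bühlmann, P. and Meinshausen, N. (2016). Causal inference by using invariant prediction. *J. R. Stat. Soc. B* 78.

Rosenbaum, M. and Tsybakov, A. (2010). Sparse recovery under matrix uncertainty. *Ann. Statist.* 38.

Sarmah, D. et al. (2022). Network inference from perturbation time course data. *npj Syst. Biol. Appl.* 8.

Schaeffer, H., Tran, G. and Ward, R. (2018). Extracting sparse high-dimensional dynamics from limited data. *SIAM J. Appl. Math.* 78.

Schötz, C. (2024). Nonparametric estimation of ordinary differential equations: snake and stubble. arXiv:2407.14989.

Schötz, C. and Siebel, M. (2024). Lower bounds for nonparametric estimation of ordinary differential equations. arXiv:2407.14993.

Sontag, E. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12.

Sontag, E., Kiyatkin, A. and Kholodenko, B. (2004). Inferring dynamic architecture of cellular networks using time series of gene expression, protein and metabolite data. *Bioinformatics* 20.

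Spall, J. (1992). Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control* 37.

Wang, Y., Du, S., Balakrishnan, S. and Singh, A. (2018). Stochastic zeroth-order optimization in high dimensions. *AISTATS*.

Wu, H., Lu, T., Xue, H. and Liang, H. (2014). Sparse additive ordinary differential equations for dynamic gene regulatory network modeling. *J. Amer. Statist. Assoc.* 109.

---

# Supplementary Material

## A. PROOFS

### A.1 Outline and technical lemmas

We first state four lemmas, which hold under Assumptions 1–2 and are proved in Section B. Sections A.2–A.4 prove the theorems, and Sections A.5–A.7 prove the propositions.

At a given window, write $M=J^{\mathsf T}$, $U=ZM$ and $V=UA^{\mathsf T}$. For a node $j$, let $a=\nabla f_j(X(t;x))$. Then
$$V_{\cdot j}=Ua,\qquad \|a\|_1\le L,\qquad \operatorname{supp}a\subseteq S_j.$$

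**Lemma 1.** *There are constants $c_0\in(0,1/(4q)]$ and $C_0$ with the following property. If $\eta\le1$ and $0<\delta\le h=c_0\eta^\gamma$, then for any window and direction, each coordinate of $\hat u-Jz$ and of $\hat v-AJz$ is Gaussian, with absolute mean at most $\eta/2$ and standard deviation at most $C_0/(h\delta\sqrt\nu)$.*

We take $C_1\ge1$ sufficiently large in terms of $\beta,L,\sigma$. By Lemma 1, at a window of level $\ell$, any given entry of $\hat U-U$ or $\hat V-V$ then satisfies
$$\Pr(|\text{entry}|>\eta_\ell)\le2\exp\{-C_1K'(\ell+1)/(8C_0^2)\}\le\tfrac12e^{-10K'(\ell+1)}.\tag{A1}$$

**Lemma 2.** *(i) If $D_{jk}\ge\rho$, there is a level $\ell$ such that a random window has $|A_{jk}|\ge\alpha_\ell$ with probability at least $1/W_\ell$.*

*(ii) We have $\sum_\ell W_\ell\le C\rho^{-2}$ and $n_0\le CKK'(\theta\rho)^{-\kappa}$. For $y\ge1$, we have $\sum_\ell W_\ell e^{-10y(\ell+1)}\le e^{-8y}$.*

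The next lemma replaces the usual eigenvalue assumption. Hubs can make the Euclidean condition number of $J$ grow with $p$. The flow nevertheless cannot spread a sparse vector thinly.

**Lemma 3.** *We have $\|M\|_1,\|M^{-1}\|_1\le e^L$. For each $\omega>0$ there is an integer $d=d(\omega,L)\ge1$ with the following property. For every $u$ with at most $2s$ nonzero entries, there is a set $\Omega$ with*
$$|\Omega|\le(2s)^d,\qquad \|(Mu)_{\Omega^c}\|_1\le\omega\|u\|_1.$$
*Consequently $\|Mu\|_\infty\ge\chi\|u\|_1$ for all such $u$, where $\chi=(2s)^{-C}$.*

**Lemma 4.** *Let $m=4s$, $\lambda\ge1$ and $\chi_\lambda=\chi^2/(12e^L\lambda)$. Fix a window and a set $T$ with $|T|\le2s$. With probability at least $1-\lambda^{-2s}$ over $Z$,*
$$\|ZMu\|_\infty\ge\chi_\lambda\|u\|_1\quad\text{for all }u\text{ supported on }T.$$

### A.2 Proof of Theorem 1

For a number $\lambda\ge12$ to be chosen in Step 3, take
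$$m=4s,\qquad K=K'=\lceil2s\log\lambda\rceil,\qquad B=\left\lceil\frac{8\log p}{\log\lambda}\right\rceil,\qquad \theta=\frac{\chi_\lambda}{5L}.$$

*Step 1: one block.* Fix $j$ and a set $S$ with $|S|\le s$. Let $\mathcal G$ be the event that, at every window of the block, all entries of $\hat U-U$ and $\hat V-V$ in the columns $S\cup\{j\}$ are at most $\eta_\ell$ in absolute value. By (A1), Lemma 2(ii) and $K\ge s$,
$$\Pr(\mathcal G^c)\le4s(s+1)Ke^{-8K}\le e^{-K}\le\lambda^{-2s}.$$
On $\mathcal G$, every $b$ supported on $S$ with $\|b\|_1\le L$ satisfies
$$\|(\hat V_{\cdot j}-\hat Ub)-U(a-b)\|_\infty\le(1+L)\eta_\ell\le2L\eta_\ell.\tag{A2}$$
If $S=S_j$, taking $b=a$ shows that the block accepts $S$ on $\mathcal G$.

Now suppose that $S$ omits some $k$ with $D_{jk}\ge\rho$. By Lemma 2(i), with probability at least $1-e^{-K}$ the block contains a window, of some level $\ell$, at which $|a_k|\ge\alpha_\ell$. Take the first such window. It is independent of $Z$, so Lemma 4 applies to it with $T=S\cup S_j$. With probability at least $1-\lambda^{-2s}$, every $b$ supported on $S$ then satisfies
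$$\|U(a-b)\|_\infty\ge\chi_\lambda|a_k|\ge5L\eta_\ell.$$
Together with (A2), this rules out (4). The block therefore rejects $S$ with probability at least $1-3\lambda^{-2s}$.

*Step 2: the vote.* For either kind of set in Step 1, the probability that at least half of the blocks decide wrongly is at most
$$2^B(3\lambda^{-2s})^{B/2}=(12\lambda^{-2s})^{B/2}\le\lambda^{-sB/2}\le p^{-4s}.$$
There are at most $p(p+1)^s\le p^{3s}$ pairs $(j,S)$. With probability at least $1-p^{-s}$, for every $j$, the set $S_j$ is retained and every retained set contains all $k$ with $D_{jk}\ge\rho$. On this event, $E_\rho\subseteq\hat E\subseteq E$.

*Step 3: the budget.* We have $K\le3s\lambda$ and $\theta^{-1}\le(2s)^C\lambda$. By Lemma 2(ii), there is a constant $C_2$ with
$$n_0\le(2s)^{C_2}\lambda^{\kappa+2}\rho^{-\kappa}.$$
Put $\xi=(2s)^{-C_2}n\rho^\kappa$, so that $n_0/n\le\lambda^{\kappa+2}/\xi$.

If $\mu$ is a point mass, the design uses $4s(q+1)B\lceil n_0/n\rceil$ experiments. When $\xi\ge12^{\kappa+2}$, choose $\lambda=\xi^{1/(\kappa+2)}$. Then $n_0\le n$ and $B\le1+C\log p/\log(1+\xi)$. Otherwise choose $\lambda=12$. Then $B\le C\log p$ and $\lceil n_0/n\rceil\le C/\xi\le C/\log(1+\xi)$. Both cases give (5).

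For arbitrary $\mu$, choose $\lambda=12$ and give each window its own experiments. Their number is
$$4s(q+1)B\sum_\ell KW_\ell\left\lceil\frac{(q+1)\nu_\ell}{n}\right\rceil\le Cs\log p\,\Big(K\sum_\ell W_\ell+\frac{n_0}n\Big).$$
Lemma 2(ii) now gives (6). ∎

### A.3 Proof of Theorem 2

For $0<h\le1/2$ and a vector $g=(g_2,\dots,g_p)$, consider the additive system
$$f_1(x)=\sum_{k\ge2}g_k\cos(x_k/h),\qquad f_k\equiv1\quad(k\ge2).\tag{A3}$$
Since $\min(2,y)\le2y^{\beta-q}$ for $y\ge0$, Assumption 2 holds whenever $g$ has at most $s$ nonzero entries and $\|g\|_1\le h^\beta/2$. For every $x_k$ we have $\int_0^1\sin^2\{(x_k+t)/h\}\,dt\ge(1-h)/2\ge1/4$. Hence, for every $\mu$,
$$D_{1k}\ge|g_k|/(2h).\tag{A4}$$
The solution has $X_k(t)=x_k+t$ for $k\ge2$, and
$$X_1(t)=x_1+h\operatorname{Im}\Big\{(e^{\mathrm it/h}-1)\sum_kg_ke^{\mathrm ix_k/h}\Big\}.\tag{A5}$$
An entire trajectory thus depends on $g$ through only two real linear functionals.

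*Step 1: the information in an experiment.* Let $h=(4s\rho)^\gamma$, which is at most $1/2$ when $c$ is small. Let $S$ be a uniformly random $s$-subset of $\{2,\dots,p\}$. Put $g_k=h^\beta/(2s)$ for $k\in S$ and $g_k=0$ otherwise. By (A4), the system lies in $\mathcal F_\rho^{\rm add}$. By (A5), experiment $r$ has
$$X_1(t)=x_1^{(r)}+\phi(t)^{\mathsf T}\zeta_r,\qquad \zeta_r=\frac1s\sum_{k\in S}e^{\mathrm ix_k^{(r)}/h}\in\mathbb C\simeq\mathbb R^2.$$
Here $\|\zeta_r\|_2\le1$, and $\phi$ is a known function with $\|\phi(t)\|_2\le h^{\beta+1}$. Put
$$\xi=nh^{2\beta+2}/\sigma^2=n(4s\rho)^\kappa/\sigma^2.$$

Let $P_S$ be the law of the full record of choices and observations. Number the observations consecutively, and let $r_i$ be the experiment of observation $i$. Up to factors that do not depend on $S$, including those contributed by the strategy, the density of $P_S$ is $\mathcal L(\zeta)$, where
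$$\mathcal L(y)=\exp\Big[-\frac1{2\sigma^2}\sum_i\big\{Y_{i1}-x_1^{(r_i)}-\phi(t_i)^{\mathsf T}y_{r_i}\big\}^2\Big],\qquad y\in\mathbb R^{2R}.$$
For each fixed $y$, the same factors multiplied by $\mathcal L(y)$ define a probability law $Q_y$ on records. The chain rule gives $\mathrm{KL}(P_S\|Q_0)\le R\xi/2$. If $\xi\le1$, this is at most $R\log(1+\xi)$.

If $\xi>1$, we use a variational bound as in Kakade and Ng (2005). Let $\Pi=N(0,I_{2R})$ and $Q=\int Q_y\,\Pi(dy)$. For a fixed record, let $\Pi'=N(\zeta,\xi^{-1}I_{2R})$. Jensen's inequality gives
$$\log\int\mathcal L\,d\Pi\ \ge\ \int\log\mathcal L\,d\Pi'-\mathrm{KL}(\Pi'\|\Pi)\ \ge\ \log\mathcal L(\zeta)-\frac R2-R\Big(\log\xi+\frac12\Big).$$
This holds for every record, however it was chosen. Therefore $\mathrm{KL}(P_S\|Q)\le R(1+\log\xi)\le2R\log(1+\xi)$.

In both cases, the mutual information between $S$ and the record is at most $2R\log(1+\xi)$. Since $p\ge5$ and $s\le\sqrt p$, we have $\binom{p-1}s\ge\max(4,p^{s/3})$. Fano's inequality yields
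$$2R\log(1+\xi)\ge\frac34\log\binom{p-1}s-\log2\ge\frac{s\log p}{12}.\tag{A6}$$

*Step 2: $R\ge s/400$.* Suppose that $R<s/400$. In (A3), take $h=1/2$ and $g_k=\tau G_k$ for $2\le k\le s+1$, where $\tau=2^{-\beta-1}/(200s)$. Set the other entries to zero. Under $P_0$, let the $G_k$ be independent standard normal variables. Under $P_k$, replace $G_k$ by zero.

Under each of these laws, with probability at least $0.99$, we have $\|G\|_1\le200s$ and every nonzero entry of $G$ has absolute value at least $1/(200s)$. The system then lies in $\mathcal F_\rho^{\rm add}$, because $\rho\le cs^{-2}$. So the event $\mathcal E_k=\{(1,k)\in\hat E\}$ satisfies
$$P_0(\mathcal E_k)\ge0.74,\qquad P_k(\mathcal E_k)\le0.26.\tag{A7}$$

Condition on the measurement errors and on the randomness of the strategy. By (A5), the strategy can be simulated from the answers $y\in\mathbb R^{2R}$ to $2R$ adaptive linear queries about $G$. By orthogonalizing and padding, we may take the queries to be the orthonormal rows of a $2R\times s$ matrix $T(y)$. Let $T_k$ be its column corresponding to $G_k$.

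Each query is a function of the earlier answers. The conditional law of each answer is therefore the same as if $T(y)$ had been fixed in advance. Multiplying conditional densities shows that $y\sim N(0,I_{2R})$ under $P_0$. On the set $\{\|T_k\|_2<1\}$, its density under $P_k$ is the $N(0,I-T_kT_k^{\mathsf T})$ density evaluated at $y$. The likelihood ratio on that set is
$$(1-\|T_k\|_2^2)^{-1/2}\exp\left\{-\frac{(T_k^{\mathsf T}y)^2}{2(1-\|T_k\|_2^2)}\right\}.$$

Now remove the conditioning. The sum $\sum_k\{\|T_k\|_2^2+(T_k^{\mathsf T}y)^2\}$ equals $2R+\|y\|_2^2$, which has mean $4R$ under $P_0$. So for some $k$ the summand has mean below $0.01$. With $P_0$-probability at least $0.9$ that summand is at most $0.1$, and then the likelihood ratio exceeds $0.94$. Hence $P_k(\mathcal E_k)\ge0.94(0.74-0.1)>0.6$, which contradicts (A7). Together with (A6), this proves (7).

*Step 3: an unfavorable $\mu$.* Under $\mu$, let $x_1$ be uniform on $\{1,\dots,N_0\}$ and let the other coordinates vanish. Let $\psi$ be a sufficiently small smooth function supported in $(-1/2,1/2)$, with $\psi'(0)\ne0$. Take $f_1\equiv0$ and
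$$f_j(x)=b_j\sum_{i=1}^{N_0}e_{ji}\,\psi(x_1-i),\qquad j\ge2.$$
Here the $b_j$ are Bernoulli$(1/2)$ and the $e_{ji}$ are Bernoulli$(v)$, all independent, with $v=2\rho^2/\psi'(0)^2\le1/2$. For large $N_0$, with probability at least $0.99$, every row of $(e_{ji})$ has at least $vN_0/2$ ones. The system then lies in $\mathcal F_\rho^{\rm add}$, and its network determines $b$.

An experiment reveals at most one column $(b_je_{ji})_{j\ge2}$. Given $b$, the columns are independent and identically distributed, so we may assume that the first $R$ columns are revealed. The rows are independent, and the Bayes error for each $b_j$ is $(1-v)^R/2$. Recovery thus requires
$$\{1-(1-v)^R/2\}^{p-1}\ge0.74.$$
This forces $(p-1)(1-v)^R\le1$, and so $R\ge\log(p-1)/(2v)$. ∎

### A.4 Proof of Theorem 3

A strategy with $N$ observations can be simulated by $N$ experiments with one observation each. Theorem 2 with $s=n=1$ therefore gives the lower bound.

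For the upper bound, note that $\sum_kD_{jk}^2\le L^2$. Every $f\in\mathcal F_\rho$ thus has $|S_j|\le L^2/\rho^2$. Take $\theta=1/(5L)$, $K'=1$ and $K=\lceil30\log p\rceil$, and draw $KW_\ell$ windows at each level. At a window $(x,t)$ of level $\ell$, proceed in two rounds.

1. Let $\hat x$ be the average of $\nu_\ell$ observations of $X(t;x)$.
2. Probe the window $(\hat x,0)$ a total of $\nu_\ell$ times with parameters $(\delta,h_\ell,1)$, each time with a fresh vector $z$ of independent random signs. Let $\hat A_{jk}$ be the average of $z_k\hat v_j$, as in Spall (1992).

By Lemma 2(ii), this takes at most $C\rho^{-\kappa}\log p$ observations in all.

Let $r_\ell=(\eta_\ell/L)^{\max(1,\gamma)}$, so that $r_\ell\ge c\eta_\ell h_\ell$. If $\hat x$ is within $r_\ell$ of $X(t;x)$ in each coordinate of $S_j$, Assumption 2 gives $|\partial_kf_j(\hat x)-A_{jk}|\le\eta_\ell$. Since $\delta\le\rho^\gamma$ and $C_1$ is large, this fails with probability at most
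$$2L^2\rho^{-2}\exp\{-cC_1(\ell+1)\rho^{-2\gamma}\}\le\tfrac12e^{-10(\ell+1)}.$$

In the second round $J=I$. Given $\hat x$, Lemma 1 writes $z_k\hat v_j$ as a sum of two terms. The first is bounded by $L+1$ and has mean within $\eta_\ell/2$ of $\partial_kf_j(\hat x)$. The second is a centered Gaussian with standard deviation at most $C_0/(h_\ell\delta)$. By Hoeffding's inequality and the Gaussian tail bound, $|\hat A_{jk}-\partial_kf_j(\hat x)|>\eta_\ell$ with probability at most $\frac12e^{-10(\ell+1)}$. Since $2\eta_\ell<\alpha_\ell/2$,
$$\Pr\big(|\hat A_{jk}-A_{jk}|\ge\alpha_\ell/2\ \big|\ x,t\big)\le e^{-10(\ell+1)}.$$

Say that the window *flags* $(j,k)$ if $|\hat A_{jk}|>\alpha_\ell/2$. Report the pairs flagged by at least $K/2$ windows. For each pair, the flags are independent across windows. By Lemma 2, their expected number is at most $Ke^{-8}$ for a non-edge and at least $0.99K$ for an edge. Chernoff's bounds give an error probability of at most $e^{-K/10}\le p^{-3}$ for each pair. A union bound over the $p^2$ pairs completes the proof. ∎

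### A.5 Proof of Proposition 1

We use iterative hard thresholding (Blumensath and Davies 2009), preconditioned by an estimate of $M$. Let $H_r$ keep the $r$ largest entries of a vector in absolute value. Put
$$\omega=e^{-L}/32,\qquad s'=\min\{p,(2s)^{d(\omega,L)}\},\qquad \omega'=\frac{\omega}{6s'e^L},\qquad \theta=\frac1{200Le^Ls'}.$$
Use one block with $K=\lceil4\log p\rceil$, $K'=1$ and $m=\lceil8\log p/\omega'^2\rceil\ge K$. Let $Z$ have independent random signs as entries. The bounds on $R$ and $n$ follow from Remark 1 and Lemma 2(ii).

Let $\Gamma=Z^{\mathsf T}Z/m$. At each window, let $\hat P=Z^{\mathsf T}\hat U/m$ and $\hat Q=Z^{\mathsf T}\hat V/m$. Each of the following events fails with probability at most $p^{-2}$.

- All entries of $\Gamma-I$ are at most $\omega'$ in absolute value. This follows from Hoeffding's inequality.
- Each $(j,k)\in E_\rho$ has a window, of some level $\ell$, with $|A_{jk}|\ge\alpha_\ell$. This follows from Lemma 2(i).
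- At every window, all entries of $\hat P-\Gamma M$ and $\hat Q-\Gamma MA^{\mathsf T}$ are at most $\eta_\ell$ in absolute value. Averaging divides the variances in Lemma 1 by $m\ge K$, so (A1) holds for these entries with $K$ in place of $K'$, and Lemma 2(ii) applies.

Assume all three events, and fix a window of level $\ell$.

For any vectors $y,y_0$ and any set $\Omega$ of size $s'$,
$$\|H_{s'}y-y_0\|_1\le\|(y_0)_{\Omega^c}\|_1+3s'\|y-y_0\|_\infty.\tag{A8}$$
To see this, let $\Omega'$ be the set kept by $H_{s'}$. The error on $\Omega'$ is at most $s'\|y-y_0\|_\infty$. Pairing $\Omega\setminus\Omega'$ with $\Omega'\setminus\Omega$ shows that the error off $\Omega'$ is at most $\|(y_0)_{\Omega^c}\|_1+2s'\|y-y_0\|_\infty$.

Our choices ensure that $3s'(\omega'e^L+\eta_\ell)\le\omega$, and hence $3s'\|\hat Pu-Mu\|_\infty\le\omega\|u\|_1$ for all $u$. By (A8) and Lemma 3, if $u$ has at most $2s$ nonzero entries, then for any vector $e$,
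$$\|H_{s'}(\hat Pu+e)-Mu\|_1\le2\omega\|u\|_1+3s'\|e\|_\infty.\tag{A9}$$
Form $\hat M$ by applying $H_{s'}$ to each column of $\hat P$. Then (A9) gives $\|\hat M-M\|_1\le2\omega$, so $\hat M$ is invertible with $\|\hat M^{-1}\|_1\le2e^L$.

For each $j$, start from $b=0$ and iterate
$$b^+=H_s\big\{b+\hat M^{-1}H_{s'}(\hat Q_{\cdot j}-\hat Pb)\big\}.$$
With $u=a-b$, we have $\hat Q_{\cdot j}-\hat Pb=\hat Pu+e$, where $\|e\|_\infty\le2L\eta_\ell$. Since $a$ has at most $s$ nonzero entries, $H_s$ at most doubles the $\ell_1$ distance to $a$. Thus (A9) gives
$$\|a-b^+\|_1\le4e^L\big(4\omega\|u\|_1+6Ls'\eta_\ell\big)=\tfrac12\|a-b\|_1+0.12\,\alpha_\ell.$$
After $\lceil\log_2(8L/\rho)\rceil$ iterations, $\|a-b\|_1\le\rho/8+0.24\,\alpha_\ell<\alpha_\ell/2$. Report $(j,k)$ if $|b_k|>\alpha_\ell/2$ at some window. This includes every pair in $E_\rho$ and no pair outside $E$. ∎

### A.6 Proof of Proposition 2

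Let $\psi$ be a smooth function on $\mathbb R^{s-1}$ that equals $1$ on $[0,1]^{s-1}$ and is supported in $(-1,2)^{s-1}$. With independent $\varphi_i$ uniform on $[0,2\pi]$, put
$$\Theta(y)=\Lambda\sum_ky_k+\sum_{i\in\mathbb Z^{s-1}}\varphi_i\,\psi(y-i).$$
Choose $\Lambda$, depending only on $s$, so that every partial derivative $\partial_k\Theta$ is always at least $1$. For an $(s-1)$-subset $S$ of $\{3,\dots,p\}$, take
$$f_1(x)=c_1h^\beta\sin\{x_2/h+\Theta(x_S/h)\},\qquad f_2\equiv1,\qquad f_k\equiv0\quad(k\ge3).$$
For small $c_1=c_1(s,\beta)$ and $h\le1/2$, Assumption 2 holds. As in (A4), every edge has effect at least $c_1h^{\beta-1}/2$. Choose $h$ so that this equals $\rho$.

Given the initial conditions, the trajectories depend on $S$ and the $\varphi_i$ only through the phases $\Theta(x_S^{(r)}/h)$ modulo $2\pi$. Suppose that the points $x_S^{(r)}$ are pairwise at least $3h$ apart in the supremum norm. The phases then involve disjoint sets of the $\varphi_i$, and each involves one of them with coefficient $1$. They are therefore independent and uniform.

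Fix two distinct sets $S$. The separation holds for both with probability at least $1-R^2b_0(6h)^{s-1}$. The two mixture laws of the data are thus within total variation distance $R^2b_0(6h)^{s-1}$. Recovery requires this distance to be at least $1/2$, which gives the result. ∎

### A.7 Proof of Proposition 3

Take $f_k\equiv1$ for $k\ge2$. We compare $f_1\equiv0$ with two kinds of alternative.

The first uses aliasing, as in Schötz and Siebel (2024). In (A3), take $h=1/(2\pi n)$ and $g_2=h^\beta/2$, with all other $g_k$ zero. By (A5), $X_1(i/n)=x_1$ for all $i$, so the edge cannot be seen. By (A4), recovery then requires $h^{\beta-1}/4<\rho$. This gives $n\ge c\rho^{-\gamma}$.

The second is a mixture over signs (see Ingster and Suslina 2003). Let $\psi\not\equiv0$ be a sufficiently small smooth function supported in $(0,1)$. With independent random signs $e_i$, put
$$G(y)=h^{\beta+1}\sum_{i=0}^{\lfloor1/(2h)\rfloor-1}e_i\,\psi\Big(\frac{y-1/4}h-i\Big),\qquad f_1(x)=G'(x_2).$$
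For $h\le1/4$, Assumption 2 holds and $D_{12}^2=\int_0^1(G'')^2\ge ch^{2\beta-2}$. Taking $h=C\rho^\gamma$ places these systems in $\mathcal F_\rho^{\rm add}$.

Since $G$ vanishes on $[-1/4,1/4]$, we have $X_1(t)=x_1+G(x_2+t)$. By the first part, $nh\ge c$, so each bump affects at most $R(nh+1)\le CRnh$ observations. Let $v_i$ be the sum of squares of the contributions of bump $i$ to the means, divided by $\sigma^2$. Then $v_i\le CRnh^{2\beta+3}$. Different bumps affect disjoint sets of observations. For any choice of initial conditions, the chi-squared divergence of the mixture from the null is therefore
$$\prod_i\cosh v_i-1\le\exp\{C(Rn)^2h^{4\beta+5}\}-1.$$
Recovery requires total variation distance at least $1/2$, and hence divergence at least $1$. Thus $Rn\ge ch^{-2\beta-5/2}\ge c\rho^{-\kappa-\gamma/2}$. ∎

## B. PROOFS OF TECHNICAL LEMMAS

### B.1 Proof of Lemma 1

All vector norms in this proof are supremum norms, so no constant depends on $p$ or $s$. "Hölder" means Hölder of order $\beta-q$ with constant $C$. If $g^{(q)}$ is Hölder, Taylor's theorem and the definition of the weights give
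$$\Big\|y^{-1}\sum_iw_ig(iy)-g'(0)\Big\|\le C|y|^{\beta-1}.\tag{B1}$$

Let $F(t,\tau)=X(t;x+\tau z)$ for $\tau\in[0,1]$, and let $F_i=\partial_\tau^iF$. For $1\le i\le q$,
$$\partial_tF_i=\nabla f(F)F_i+P_i,\qquad F_1(0,\tau)=z,\qquad F_i(0,\tau)=0\quad(i\ge2).$$
Here $P_1=0$, and $P_i$ is a sum of at most $C$ terms $\nabla^rf(F)[F_{i_1},\dots,F_{i_r}]$ with $r\ge2$ and positive indices summing to $i$.

Induction and Grönwall's inequality give $\|F_i\|\le C$ for $1\le i\le q$. So $F,F_1,\dots,F_{q-1}$ are Lipschitz in $\tau$, and $\nabla f(F)$ and $P_q$ are Hölder in $\tau$. Subtracting the equations for $F_q$ at two values of $\tau$ and applying Grönwall's inequality again shows that $F_q$ is Hölder in $\tau$. By its equation, so is $\partial_tF_q$.

Define
$$e(t)=\delta^{-1}\sum_lw_lF(t,l\delta)-J(t)z.$$
Applying (B1) to $F(t,\cdot)$ and to $\partial_tF(t,\cdot)$ gives $\|e(t)\|+\|e'(t)\|\le C\delta^{\beta-1}$. The bias of $\hat u$ is $e(t)$.

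Next, differentiate $(Jz)'=\nabla f(X)Jz$ a further $q-1$ times, using $X'=f(X)$. This expresses $(Jz)^{(q)}$ as a sum of multilinear expressions in $Jz$ and $f(X),\nabla f(X),\dots,\nabla^qf(X)$. Each of these is bounded and Hölder in $t$, so (B1) applies to $t\mapsto J(t)z$. Since $\sum_iw_i=0$, we also have
$$\Big\|\tilde h^{-1}\sum_iw_i\,e(t+i\tilde h)\Big\|\le C\sup_t\|e'(t)\|.$$
The bias of $\hat v$ is therefore at most $C(h^{\beta-1}+\delta^{\beta-1})$.

Both biases are at most $Cc_0^{\beta-1}\eta$, which is at most $\eta/2$ for small $c_0$. Gaussianity and the variance bounds follow because $\hat u$ and $\hat v$ are linear in independent Gaussian errors and $h\le1$. ∎

### B.2 Proof of Lemma 2

(i) Let $\pi_\ell=\Pr(|A_{jk}|\ge\alpha_\ell)$. Since $|A_{jk}|\le L<2\alpha_{\ell^*}$,
$$\rho^2\le\mathbb EA_{jk}^2\le\alpha_0^2+\sum_\ell4\alpha_\ell^2\pi_\ell=\rho^2\Big(\frac14+\sum_\ell4^\ell\pi_\ell\Big).$$
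If $\pi_\ell<1/W_\ell$ for every $\ell$, the last sum is at most $\frac25\sum_{i\ge1}i^{-2}<\frac34$. This is a contradiction.

(ii) First,
$$\sum_\ell W_\ell\le5\cdot4^{\ell^*}\sum_{i\ge0}4^{-i}(1+i)^2\le C\rho^{-2}.$$
Next, $(\eta_\ell h_\ell\delta)^2=c_0^4\,2^{(2+2\gamma)\ell}(\theta\rho/2)^\kappa\le1$ and $W_\ell\le5\cdot4^\ell(\ell+1)^2$. Hence
$$n_0\le CKK'(\theta\rho)^{-\kappa}\sum_{\ell\ge0}(\ell+1)^32^{-2\gamma\ell}\le CKK'(\theta\rho)^{-\kappa}.$$
Finally, for $y\ge1$,
$$\sum_\ell W_\ell e^{-10y(\ell+1)}\le5e^{-10y}\sum_{\ell\ge0}(16e^{-10})^\ell\le e^{-8y}.\qquad∎$$

### B.3 Proof of Lemma 3

Every row of $A$ has $\ell_1$ norm at most $L$. Grönwall's inequality, applied to $J'=AJ$ and $(J^{-1})'=-J^{-1}A$, bounds the absolute row sums of $J$ and $J^{-1}$ by $e^L$. This is the first claim.

Expand
$$J=\sum_{i\ge0}J_i,\qquad J_0=I,\qquad J_i=\int_{t\ge t_1\ge\dots\ge t_i\ge0}A(t_1)\cdots A(t_i)\,dt_i\cdots dt_1.$$
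Then $\|J_i^{\mathsf T}u\|_1\le L^i\|u\|_1/i!$. The vector $J_i^{\mathsf T}u$ is supported on the nodes reached from $\operatorname{supp}u$ by passing $i$ times from a node to one of its regulators. There are at most $2s\cdot s^i$ such nodes.

Choose $d\ge1$ with $\sum_{i\ge d}L^i/i!\le\omega$, and let $\Omega$ be the union of these sets over $i<d$. Then $|\Omega|\le2ds^d\le(2s)^d$ and $\|(Mu)_{\Omega^c}\|_1\le\omega\|u\|_1$.

For the last claim, take $\omega=e^{-L}/2$. Since $\|Mu\|_1\ge e^{-L}\|u\|_1$, some entry of $Mu$ in $\Omega$ has absolute value at least $e^{-L}\|u\|_1/\{2(2s)^d\}$. ∎

### B.4 Proof of Lemma 4

Fix $u$ supported on $T$ with $\|u\|_1=1$. By Lemma 3, some coordinate of $Mu$ has absolute value at least $\chi$. Let $z$ be a row of $Z$, and condition on its other coordinates. The variable $z^{\mathsf T}Mu$ then has density at most $1/(2\chi)$. The $4s$ rows are independent, so
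$$\Pr(\|ZMu\|_\infty\le2\chi_\lambda)\le(2\chi_\lambda/\chi)^{4s}.$$

The unit $\ell_1$ sphere on $T$ has a net of radius $\chi_\lambda e^{-L}$ with at most $(3e^L/\chi_\lambda)^{2s}$ points. The probability that $\|ZMu\|_\infty\le2\chi_\lambda$ at some net point is at most
$$(12e^L\chi_\lambda/\chi^2)^{2s}=\lambda^{-2s}.$$
For every $v$ we have $\|ZMv\|_\infty\le e^L\|v\|_1$. Outside the exceptional event, the lower bound $\chi_\lambda$ therefore holds on the whole sphere. ∎
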